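# Linearized Passivity Is Necessary for Scalable Fingertip Grasping by Identical Aerial Manipulators: Four Decide, Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether passivity can be relaxed in decentralized grasping by under-actuated aerial manipulators (AMs). We study identical AMs that share a rigid load equally through sticking point contacts. Each runs a smooth time-invariant controller that stabilizes it with finite stiffness. The analysis is local, and collisions are not modeled. If no statically stable grasp by four AMs is exponentially unstable, then the linearized AM is passive, and the same guarantee follows for every team size. Four is optimal: we construct a controller that stabilizes every such grasp by two or three AMs but fails for each larger team size. For an armless, axisymmetric multirotor with its fingertip on the thrust axis below the center of mass, the converse gives the exact limit on lateral stiffness that is compatible with scalability in the absence of direct force feedthrough.

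## I. Introduction

A team of multirotors can carry an object that is too heavy for one vehicle [1], [2]. Decentralized control is attractive for this task, because a vehicle can join without a redesign of the others. Jeong and Kim [3] pursue this modularity for under-actuated aerial manipulators (AMs) by giving each end-effector a passive impedance.

Passivity has a price. The design in [3] uses a torque-controlled arm and an accurate model to hide the under-actuated base from the contact. It is therefore natural to ask whether a weaker property would suffice when the AMs only have to hold rigid objects.

Existing converse theorems do not settle this question. Colgate and Hogan [4] showed that a linear robot must be passive if it is stable against every passive environment, and identified masses and springs as the worst cases. Input-output extensions appear in [5], [6]. However, restricting the environment can permit non-passive designs [7], and an airborne object is a very restricted environment. It has no spring to the ground, its mass is fixed by the load per AM, and its contact points must balance the grasping moments. Moreover, its other contacts are terminated by copies of the same AM, which may dissipate the energy that one copy generates.

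The question matters especially under under-actuation. A multirotor with a rigid tool below its center of mass (CoM) has unstable internal dynamics when the tool tip is held fixed [8]. This limits the passive impedances that it can render. Without a converse theorem, such a limit applies only to one design method.

In this paper, we let gravity supply the missing spring. Two AMs with equal headings move in opposition, so that their forces cancel, while all other AMs sit near a node of the motion. The object then acts as a pendulum that can be tuned to any violation of passivity.

There are three contributions, all for the local, equal-load, point-contact model of Section II.

1. Passivity of the linearized AM is necessary for scalability, and the grasps of any one team size $N\ge4$ already force it.
2. Teams of two and three do not force it. Thus the restrictions listed above do defeat the classical converse for small teams.
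3. For the armless vehicle specified in Section III-B, we find the exact supremum of lateral stiffness over all scalable controllers without direct force feedthrough.

Section II sets up the model. Section III gives the constructions and proves the theorems. Section IV works out two examples, and Section V closes the paper.

## II. System Modeling

We write $j=\sqrt{-1}$, $\operatorname{He}X=(X+X^*)/2$, and $\hat ab=a\times b$. The vector $e_3$ points upward, and $\Pi=\operatorname{diag}(1,1,0)$. Dot and cross products of complex vectors are bilinear.

### A. Closed-loop dynamics of one aerial manipulator

An AM touches the object with a fingertip, which transmits force but no moment. At the operating point, it applies the force
$$f_0=\sigma e_1+we_3,\qquad \sigma\ge0,\quad w>0,$$
where $\sigma$ is the squeeze and $w$ is its share of the weight. Let $y\in\mathbb R^3$ be the fingertip displacement, and let $-f_0+F$ be the force on the fingertip. The CoM $r_c$ of the AM obeys
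$$m\ddot r_c=fR_be_3-mge_3-f_0+F,\tag{1}$$
with mass $m$, thrust $f$, and base attitude $R_b$. The nominal thrust is $T=\|mge_3+f_0\|$.

The controller is any smooth, time-invariant, finite-dimensional system that uses only the signals of its own AM. The closed loop has the linearization
$$\dot x=Ax+BF,\qquad y=Cx,\qquad H(s)=C(sI-A)^{-1}B.$$
Since $\dot y$ is a function of the state, $CB=0$.

**Assumption 1.** $A$ is Hurwitz, $\operatorname{He}(CAB)\succ0$, and $\operatorname{He}H(0)\succ0$.

In words, the AM is stable under its nominal load, and has positive apparent inertia and finite positive stiffness. We assume this throughout. The dynamic stiffness $\mathcal K=H^{-1}$ then satisfies
$$\mathcal K(0)=K_0,\qquad \mathcal K(s)=\Lambda s^2+O(s)\quad(s\to\infty),$$
where $K_0$ and $\Lambda=(CAB)^{-1}$ have positive definite symmetric parts.

The AM is *passive* if $\operatorname{He}(j\omega H(j\omega))\succeq0$ for all $\omega>0$, that is, if $sH(s)$ is positive real. It is *strictly passive* if these inequalities are strict. Where $H(j\omega)$ is invertible, the substitution $v=H(j\omega)F$ turns the passivity inequality into
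$$\operatorname{Im}\big(v^*\mathcal K(j\omega)v\big)\ge0\qquad\text{for all }v\in\mathbb C^3.\tag{2}$$

### B. Dynamic equations of the grasp

A *grasp* consists of a rigid object and $N$ copies of the controlled AM. Copy $i$, together with its set-point, is translated and turned about $e_3$ by a heading $R_i$. The contact points $p_i$ are distinct and are measured from the object's CoM. With $f_i=R_if_0$, equilibrium requires
$$\sum_i f_i=Mge_3,\qquad \sum_i p_i\times f_i=0.\tag{3}$$
In particular, the object's mass is $M=Nw/g$.

The inertia $J_o$ may be any positive definite symmetric matrix whose eigenvalues satisfy the strict triangle inequalities. The shape is otherwise unrestricted. Contacts stick, as they do near equilibrium when each $f_i$ lies strictly inside its friction cone.

Let $\xi=(r_o,\phi)$ be a small translation and rotation of the object. In the frame of AM $i$, its contact moves by
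$$v_i=E_i\xi=R_i^T(r_o+\phi\times p_i).$$
The linearized object dynamics is
$$\operatorname{diag}(MI,J_o)\ddot\xi+\operatorname{diag}(0,K_g)\xi=-\sum_iE_i^TF_i,\qquad K_g=-\sum_i\hat f_i\hat p_i.$$
Here $K_g$ is the usual geometric stiffness [9], which is symmetric by (3).

With $E$ the stack of the $E_i$, the twice-differentiated contact constraints contain the forces through the matrix $\operatorname{diag}(CAB)+E\operatorname{diag}(MI,J_o)^{-1}E^T$. Its symmetric part is positive definite. Hence the team is, locally, a smooth differential equation on the constraint manifold.

Define
$$\Delta(s)=\operatorname{diag}(Ms^2I,\;s^2J_o+K_g)+\sum_iE_i^T\mathcal K(s)E_i.\tag{4}$$
Suppose that $\operatorname{Re}s\ge0$ and $H(s)$ is invertible. A solution proportional to $e^{st}$ has $x_i=(sI-A)^{-1}BF_i$ and $F_i=\mathcal K(s)E_i\xi$. Therefore $s$ is an eigenvalue of the linearized team exactly when $\det\Delta(s)=0$.

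A grasp is *admissible* if it is statically stable, meaning that $\operatorname{He}\Delta(0)\succ0$. It is *exponentially unstable* if it has an eigenvalue with positive real part, and *exponentially stable* if all its eigenvalues have negative real part. By Lyapunov's indirect method, the nonlinear equilibrium is then unstable or locally exponentially stable, respectively.

A controller is **$N$-modular** if no admissible grasp by $N$ copies is exponentially unstable. It is **scalable** if it is $N$-modular for every $N$.

We will use one observation twice. If an admissible grasp has $\Delta(j\omega)\xi=0$ with $\omega>0$ and $\xi\ne0$, then
$$\sum_i\operatorname{Im}\big(v_i^*\mathcal K(j\omega)v_i\big)=0,\qquad M\omega^2r_o=\sum_iR_i\mathcal K(j\omega)v_i,\qquad \sum_i\|v_i\|^2>0.\tag{5}$$
The first relation is $\operatorname{Im}(\xi^*\Delta\xi)=0$, and the second is the first block row of $\Delta\xi=0$. If all $v_i$ vanished, then $r_o=0$ and $\hat p_i\phi=0$ for all $i$. This would give $K_g\phi=0$ and $\Delta(0)\xi=0$, contradicting admissibility.

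## III. Control Framework

### A. Control strategy

The lower bound requires a destabilizing object for every non-passive controller. Its sharpness requires controllers that succeed on all objects. We first construct the test objects and the two controllers, and then analyze them.

### B. Test object and control design

*1) Test objects.* Divide the team into $\lfloor N/2\rfloor$ pairs. Both members of pair $\nu$ have heading $Q_\nu$, with $Q_1=I$, and they touch the object at $he_3\pm a_\nu$. If $N$ is odd, the remaining AM touches it at $he_3$.

For $N\ge4$, the headings can be chosen so that the squeezes cancel. Indeed, there is a closed, possibly degenerate, planar polygon with $\lfloor N/2\rfloor$ sides of length two and, for odd $N$, one side of length one. If $\sigma=0$, any headings work for every $N\ge2$.

The offsets cancel within each pair, so (3) holds and $K_g=Mgh\Pi$. In the coordinates $(r_o+h\phi\times e_3,\ \phi)$, the matrix (4) becomes
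$$\begin{bmatrix}P(s)&Mhs^2\hat e_3\\[2pt] Mhs^2\hat e_3^T&\ s^2(J_o+Mh^2\Pi)+Mgh\Pi+2\sum_\nu\hat a_\nu^TQ_\nu\mathcal K(s)Q_\nu^T\hat a_\nu\end{bmatrix},\tag{6}$$
where $P(s)=Ms^2I+\sum_iR_i\mathcal K(s)R_i^T$. Note that $\operatorname{He}P(0)\succ0$. Setting $s=0$ shows that the grasp is admissible in either of two cases:

- $h>0$ and $a_1$ is not vertical;
- $h=0$ and two of the $a_\nu$ are linearly independent.

*2) Control with a three-joint arm.* Assume that $\partial y/\partial q$, taken with $r_c$ and $R_b$ fixed, is invertible at the nominal joint configuration $q\in\mathbb R^3$. This is the regularity assumption of [3].

For the base, use the CoM and attitude laws [3, Eqs. (7)–(9)], with the measured force replaced by the constant $-f_0$. Derivatives of the desired attitude are computed from the model with $F=0$. When $F=0$, the linearized attitude error is a damped mass-spring system [3, Eq. (12)], and it drives another such system for the CoM error. Both are Hurwitz.

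By [3, Eqs. (15)–(18)], the remaining input can freely assign $\bar u$ in
$$\Lambda_y\ddot y=-f_0+F+\bar u,$$
without measuring $F$. The nominal value $\Lambda$ of $\Lambda_y$ is symmetric and positive definite. Choose
$$\bar u=f_0-(\omega_0^2\Lambda+\beta I)y-d\big[\dot y+\theta\, e_2\times(\zeta-\dot y)\big],\qquad \dot\zeta=-\omega_0\zeta+2\omega_0\dot y,\tag{7}$$
with $\omega_0,d,\beta>0$ and $\theta\ge0$. This adds an all-pass-filtered gyroscopic term to an ordinary impedance. It gives
$$\mathcal K(s)=(s^2+\omega_0^2)\Lambda+\beta I+sD_\theta(s),\qquad D_\theta(s)=d\Big[I+\theta\,\frac{\omega_0-s}{\omega_0+s}\,\hat e_2\Big].\tag{8}$$
The base errors and $(y,\dot y,\zeta)$ are local coordinates in which $A$ is block triangular. Hence $A$ is Hurwitz exactly when $\det\mathcal K$ has no zero with $\operatorname{Re}s\ge0$.

*3) Control without an arm.* Consider a rigid multirotor with body inertia $\operatorname{diag}(J,J,J_3)$ and its fingertip at $r_c-\ell R_be_3$, where $\ell\ge0$. Let $n$ be a unit vector perpendicular to the nominal thrust. Let $r_n,\vartheta,y_n,F_n$ be the $n$-components of the deviations of $r_c$, $R_be_3$, the fingertip, and the force. Linearizing (1) and Euler's equation gives
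$$m\ddot r_n=T\vartheta+F_n,\qquad J\ddot\vartheta=\tau_n-\ell F_n,\qquad y_n=r_n-\ell\vartheta.\tag{9}$$
The input $\tau_n$ combines the rotor torque with the state-dependent moment of the nominal load. Put
$$\lambda=\frac{mJ}{J+m\ell^2},\qquad k^\star=\frac{Tm\ell}{J+m\ell^2}.$$
Then $\lambda\ddot y_n=F_n+\bar u_n$, where $\bar u_n=\lambda(T\vartheta/m-\ell\tau_n/J)$.

For $\ell>0$, the input $\bar u_n$ can be assigned freely. Let $z=\sqrt{T/(m\ell)}$, so that $k^\star=(m-\lambda)z^2$. Let $\chi=mr_n-\lambda y_n$, a multiple of the displacement of the center of percussion. The same device is used for VTOL aircraft in [10]. Since $\chi=(m-\lambda)y_n+m\ell\vartheta$, we obtain
$$\ddot\chi=z^2\chi-k^\star y_n-\bar u_n.\tag{10}$$
For a desired stiffness $0<k<k^\star$, choose
$$\bar u_n=-ky_n-d_k\dot y_n+2z\eta,\qquad \eta=\dot\chi+z\chi-d_ky_n,\qquad d_k=\frac{k^\star-k}{z}.\tag{11}$$
Apply (11) in two orthogonal lateral directions. Use PD control for translation along, and rotation about, the thrust axis.

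### C. Controller analysis

We begin with the converse theorem. Its sufficiency part is the standard passivity argument, with admissibility playing the role of the static gain condition of [11].

**Theorem 1 (Necessity of passivity).** *Let $N\ge4$, or let $N\ge2$ if $\sigma=0$. Under Assumption 1, the following are equivalent:*

1. *The controller is $N$-modular.*
2. *The AM is passive.*
3. *The controller is scalable.*

*A strictly passive AM makes every admissible grasp, of any team size, exponentially stable. For a non-passive AM, the exponentially unstable admissible grasp can be chosen with $K_g\succeq0$. If (2) fails for a real vector, its contact points can also be placed arbitrarily far apart. This last case includes every non-passive AM with $H=H^T$.*

*Proof.* Statement 3 trivially implies statement 1.

*Step 1: passivity implies scalability.* We use two classical facts about real rational matrices [12]. The inverse of a nonsingular positive real matrix is positive real. The poles of a positive real matrix at zero and infinity are simple, with symmetric positive semidefinite residues, and removing them leaves a positive real matrix. Applied to $sH(s)$, these facts give
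$$\mathcal K(s)=\Lambda s^2+sD(s)+K_0,\tag{12}$$
with $\Lambda,K_0$ symmetric and $D$ positive real. In particular, $H$ is invertible for $\operatorname{Re}s>0$. Moreover,
$$\Delta(s)/s=s\mathcal M+\sum_iE_i^TD(s)E_i+\Delta(0)/s,$$
where $\mathcal M=\operatorname{diag}(MI,J_o)+\sum_iE_i^T\Lambda E_i\succ0$. For an admissible grasp, the Hermitian part is positive definite when $\operatorname{Re}s>0$, so there is no eigenvalue there.

Under strict passivity, $H$ is also invertible on the imaginary axis. Then (5) excludes nonzero imaginary eigenvalues, and admissibility excludes $s=0$.

*Step 2: tuning a pendulum.* Suppose that the AM is not passive. Then
$$\operatorname{Im}\big(v^*\mathcal K(j\omega)v\big)<0$$
on a nonempty open set of pairs $(\omega,v)$ with $\omega>0$ and $H(j\omega)$ invertible. Choose such a pair for which $\operatorname{Re}v$ and $\operatorname{Im}v$ span a plane that is neither horizontal nor vertical. Let $a$ be its normal with $a\cdot e_3=1$, and put $\phi=e_3\times v$. Then $a$ is not vertical, $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$ are independent, and
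$$\Pi\phi=\phi,\qquad \hat a\phi=-v.$$

For small $\gamma>0$, define
$$s_0=\gamma+j\omega,\qquad -s_0^{-2}=\mu_1+j\mu_2,\qquad b=2s_0^{-2}\hat a^T\mathcal K(s_0)\hat a\phi.$$
We have $\mu_2>0$. As $\gamma\to0$, we have $\mu_1\to\omega^{-2}$, $\mu_2\to0$, and
$$\operatorname{Im}(\phi^*b)\to-2\omega^{-2}\operatorname{Im}\big(v^*\mathcal K(j\omega)v\big)>0.$$
Set
$$\kappa=\frac{\operatorname{Im}(\phi^*b)}{\mu_2\|\phi\|^2},\qquad t=j\kappa\mu_2\phi-b.$$
Then $\kappa\to+\infty$, while $t$ stays bounded and $\operatorname{Im}(\phi^*t)=0$.

Let $\Phi=[\operatorname{Re}\phi\ \ \operatorname{Im}\phi]$, $U=[\operatorname{Re}t\ \ \operatorname{Im}t]$, and $\Phi^+=(\Phi^T\Phi)^{-1}\Phi^T$. The identity $\operatorname{Im}(\phi^*t)=0$ says that $\Phi^TU$ is symmetric. Consequently,
$$X=U\Phi^++(U\Phi^+)^T-(\Phi^+)^T\Phi^TU\Phi^+$$
is real, symmetric and bounded, and satisfies $X\phi=t$.

Put $J_0=\kappa\mu_1I+X$. Since $J_0/\kappa\to\omega^{-2}I$, this is a valid inertia for small $\gamma$. Fix such a $\gamma$, with $\kappa>0$ and $H(s_0)$ invertible. We have $J_0\phi=-\kappa s_0^{-2}\phi-b$. Therefore
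$$\Theta(s)=s^2J_0+\kappa\Pi+2\hat a^T\mathcal K(s)\hat a$$
is singular at $s_0$. Its determinant is not identically zero, because $\operatorname{He}\Theta(0)\succ0$.

*Step 3: realizing the pendulum.* Choose $a'$ independent of $a$, and take the test object with
$$a_1=\epsilon a,\qquad a_\nu=\epsilon^2\nu a'\ \ (\nu\ge2),\qquad h=\frac{\epsilon^2\kappa}{Mg},\qquad J_o=\epsilon^2J_0.$$
It is admissible and has $K_g\succeq0$. Multiply (6) on both sides by $\operatorname{diag}(I,\epsilon^{-1}I)$. As $\epsilon\to0$, the result converges to $\operatorname{diag}(P,\Theta)$ uniformly near $s_0$. The limiting determinant vanishes at $s_0$, but not identically. By Hurwitz's theorem, $\det\Delta$ has a zero near $s_0$ for small $\epsilon$. The grasp is exponentially unstable, so statement 1 implies statement 2.

*Step 4: distant contacts.* Suppose now that (2) fails for a real $v$. Define $s_0,\mu_1,\mu_2$ as before, and put
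$$b=2s_0^{-2}v^T\mathcal K(s_0)v,\qquad \kappa=\operatorname{Im}b/\mu_2,\qquad \iota=\kappa\mu_1-\operatorname{Re}b.$$
For small $\gamma$, both $\kappa$ and $\iota$ are positive, and $\iota s_0^2+\kappa+2v^T\mathcal K(s_0)v=0$.

Let $e$ be a horizontal unit vector perpendicular to $v$. Given $L>0$, take
$$a_1=Le+\epsilon\,e\times v,\quad a_\nu=\nu Le\ \ (\nu\ge2),\quad h=\frac{\epsilon^2\kappa}{Mg},\quad J_o=\epsilon^2\iota\,ee^T+\epsilon^{-2}(I-ee^T).$$
This is an admissible grasp of a slender rod, with $K_g\succeq0$ and contacts at least $L$ apart.

Let $S=\epsilon^{-1}ee^T+\epsilon(I-ee^T)$. As $\epsilon\to0$, we have $\hat a_1S\to ve^T$, $\hat a_\nu S\to0$ for $\nu\ge2$, and $hS\to0$. Multiplying (6) on both sides by $\operatorname{diag}(I,S)$ therefore gives the limit
$$\operatorname{diag}\Big(P(s),\ \big(\iota s^2+\kappa+2v^T\mathcal K(s)v\big)ee^T+s^2(I-ee^T)\Big).$$
Hurwitz's theorem applies again.

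Finally, if $H=H^T$, then (2) is the quadratic form of the real symmetric matrix $\operatorname{Im}\mathcal K(j\omega)$. Any failure then occurs for a real vector. ∎

The construction uses two AMs with equal headings, and at least two more to cancel their squeeze. The next theorem shows that no other construction can use fewer.

**Theorem 2 (Three AMs do not certify scalability).** *Let $\sigma>0$, and consider the three-joint AM of Section III-B with any $\omega_0,d>0$. There exist $\beta>0$ and $\theta>1$ for which the controller (7) satisfies Assumption 1 and has both of the following properties.*

1. *Every admissible grasp by two or three AMs is exponentially stable.*
2. *For every $N\ge4$, some admissible grasp by $N$ AMs is exponentially unstable. Its contact points can be placed arbitrarily far apart.*

*Proof.* *Step 1: one AM.* The Hermitian matrix $j\hat e_2$ has eigenvalues $1,0,-1$. A unit eigenvector for $1$ is $v_0=(e_3+je_1)/\sqrt2$. From (8),
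$$\operatorname{Im}\big(v^*\mathcal K(j\omega)v\big)=\omega d\Big[\|v\|^2-\theta\,\frac{2\omega\omega_0}{\omega^2+\omega_0^2}\,v^*(j\hat e_2)v\Big].\tag{13}$$
For $0\le\theta\le1$, the matrix $D_\theta$ is positive real, so $\operatorname{He}(\mathcal K(s)/s)\succ0$ when $\operatorname{Re}s>0$. For such $\theta$, with $\omega>0$ and $v\ne0$, the expression (13) vanishes only when $\theta=1$, $\omega=\omega_0$ and $v\in\mathbb Cv_0$. In that case,
$$\mathcal K(j\omega_0)v_0=\beta v_0\ne0.\tag{14}$$
Also, $K_0\succ0$. Hence, for each $\beta>0$, Assumption 1 holds for $\theta\in[0,1]$ and slightly beyond. The AM is strictly passive for $\theta<1$.

*Step 2: small teams have no undamped mode.* We claim that there is $\delta>0$ such that, for $0<\beta<\delta$ and $1\le\theta<1+\delta$, no admissible grasp with $N\in\{2,3\}$ has $\det\Delta(j\omega)=0$ for any $\omega>0$.

Suppose otherwise. Take a sequence of counterexamples with $(\theta,\beta)\to(1,0)$ and fixed $N$. By (5), we may normalize the null vectors so that $\sum_i\|v_i\|^2=1$. Pass to a subsequence along which the $v_i$ and $R_i$ converge and
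$$p_i/\max_l\|p_l\|\to\tilde p_i.$$
The $\tilde p_i$ are real and not all zero. Since $\sigma>0$, (3) forces the headings, and hence their limits, to be $180^\circ$ apart for $N=2$ and $120^\circ$ apart for $N=3$.

The first relation of (5), together with (13), gives
$$1=\theta\,\frac{2\omega\omega_0}{\omega^2+\omega_0^2}\sum_iv_i^*(j\hat e_2)v_i.$$
The last two factors are at most one, so both tend to one. Thus $\omega\to\omega_0$ and $v_i\to c_iv_0$, with $\sum_i|c_i|^2=1$. Because $M$ is fixed and $\beta\to0$, the second relation of (5) and (14) give $r_o\to0$. Writing $R_i$ for the limiting headings, we obtain
$$\phi\times p_i\to c_iR_iv_0.\tag{15}$$

By (3), $\sum_if_i\cdot(\phi\times p_i)=0$. In the limit, this reads $(f_0\cdot v_0)\sum_ic_i=0$. Since $f_0\cdot v_0=(w+j\sigma)/\sqrt2\ne0$, at least two of the $c_i$ are nonzero.

Next, divide the identity $p_i\cdot(\phi\times p_l)+p_l\cdot(\phi\times p_i)=0$ by the largest contact radius and use (15). This yields
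$$c_l\,\tilde p_i\cdot R_lv_0+c_i\,\tilde p_l\cdot R_iv_0=0.\tag{16}$$
If $c_i\ne0$, the case $l=i$ shows that $\tilde p_i$ is a multiple of $R_ie_2$. If $c_i=0$, then $N=3$, and (16) makes $\tilde p_i$ a multiple of $R_le_2$ for both other indices $l$. These two vectors are independent, so $\tilde p_i=0$. In every case, $\tilde p_i=\alpha_iR_ie_2$ with $\alpha_i$ real.

The moment balance in (3) now becomes
$$\sum_i\alpha_iR_i(we_1-\sigma e_3)=0.$$
The vectors in this sum are two or three distinct points of a horizontal circle whose plane misses the origin. They are linearly independent. Hence every $\tilde p_i$ is zero, a contradiction.

*Step 3: small teams are stable.* Fix $\beta\in(0,\delta)$. Choose $\theta_1\in(1,1+\delta)$ such that Assumption 1 holds on $[0,\theta_1]$. Admissibility does not depend on $\theta$.

Every admissible grasp with $N\in\{2,3\}$ is exponentially stable for $\theta<1$, by Theorem 1. Its eigenvalues depend continuously on $\theta$. By Step 2 and admissibility, none lies on the imaginary axis for $\theta\in[1,\theta_1]$. Property 1 therefore holds on this whole interval.

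*Step 4: larger teams fail.* In (6), take $h=0$, $a_1=e_2$ and $J_o=2\iota I$, where $\iota=\beta/\omega_0^2$. Temporarily set the other $a_\nu$ to zero. The rotational block decouples. Its determinant is $8\iota s^2\det W$, where $W$ is the compression to $e_2^\perp$ of
$$\mathcal K(s)+\iota s^2I=(s^2+\omega_0^2)(\Lambda+\iota I)+sD_\theta(s).$$
Use the orthonormal basis $(v_0,\bar v_0)$, and put $\lambda_0=v_0^*\Lambda v_0+\iota>0$. At $(s,\theta)=(j\omega_0,1)$,
$$W=\operatorname{diag}(0,\,2j\omega_0d),\qquad \partial_sW_{11}=j(2\omega_0\lambda_0+d),\qquad \partial_\theta W_{11}=-j\omega_0d.$$
Thus $j\omega_0$ is a simple zero of $\det W$, and it moves with velocity
$$s'(1)=\frac{\omega_0d}{2\omega_0\lambda_0+d}>0.$$
Fix $\theta\in(1,\theta_1]$ for which this zero has positive real part. The choice does not depend on $N$.

For any $N\ge4$, a zero with positive real part persists when $a_\nu=\epsilon\nu e_1$ for $\nu\ge2$ and $\epsilon>0$ is small. The resulting grasp is admissible. Multiplying all $a_\nu$ by $L$ and $J_o$ by $L^2$ only multiplies the rotational block by $L^2$. This proves property 2. ∎

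Theorem 1 turns a restriction on passive controllers into a restriction on all scalable controllers. We apply it to the armless vehicle, using the classical technique of evaluating a closed loop at a right-half-plane zero.

**Theorem 3 (Exact stiffness limit without an arm).** *Consider the vehicle (9). Let its controller satisfy Assumption 1 and have no direct feedthrough from $F$ to the rotor inputs. Filtered force measurements are allowed. If the controller is $4$-modular, then*
$$n^TK_0n\ \le\ k^\star=\frac{Tm\ell}{J+m\ell^2}\ \le\ \frac T2\sqrt{\frac mJ}\tag{17}$$
*for every unit vector $n$ perpendicular to the nominal thrust. In particular, no such controller exists for $\ell=0$.*

*Conversely, if $\ell>0$ and $0<k<k^\star$, the static, force-sensorless law (11) has lateral stiffness $k$ and makes every admissible grasp exponentially stable.*

*Proof.* By Theorem 1, the decomposition (12) holds. Without direct feedthrough, the apparent inertia is the physical one, so $n^T\Lambda n=\lambda$. Since $D$ is positive real,
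$$n^TK_0n\le n^T\mathcal K(s)n-\lambda s^2\qquad\text{for real }s>0.\tag{18}$$
Let $\Xi(s)$ be the closed-loop transfer row from $F$ to $\vartheta$. It is analytic for $\operatorname{Re}s\ge0$, because $A$ is Hurwitz. From (9),
$$ms^2n^TH(s)=(T-m\ell s^2)\Xi(s)+n^T.$$
Multiplying on the right by $\mathcal K(s)n$ and using (18), we obtain
$$n^TK_0n\le(m-\lambda)s^2-(T-m\ell s^2)\,\Xi(s)\mathcal K(s)n.$$

If $\ell>0$, setting $s=z$ gives $n^TK_0n\le k^\star$. If $\ell=0$, then $\lambda=m$. Moreover, $\Xi=O(s^{-3})$, because $J\ddot\vartheta=\tau_n$ and the transfer from $F$ to $\tau_n$ is strictly proper. Letting $s\to\infty$ gives $n^TK_0n\le0$, which contradicts Assumption 1. The second inequality in (17) follows from $J+m\ell^2\ge2\ell\sqrt{mJ}$.

For the converse, (10) gives $\dot\eta-z\eta=-ky_n-d_k\dot y_n-\bar u_n$. Under (11), the lateral dynamics is therefore
$$\dot\eta=-z\eta,\qquad \lambda\ddot y_n+d_k\dot y_n+ky_n=F_n+2z\eta,\qquad \dot\chi=-z\chi+d_ky_n+\eta.$$
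This cascade is Hurwitz, and its transfer function from $F_n$ to $y_n$ is $1/(\lambda s^2+d_ks+k)$. Translation along the thrust axis and rotation about it are decoupled double integrators under PD control. Hence Assumption 1 holds and the AM is strictly passive. Theorem 1 completes the proof. ∎

### D. Controller discussion

*1) Extension to mixed teams.* Step 1 of the proof of Theorem 1 does not require identical AMs. Suppose that several designs are each $4$-modular at their own operating points. Then each is passive, so no admissible grasp that mixes them at those operating points is exponentially unstable. Compatibility with three copies of oneself thus implies compatibility with all such designs.

*2) Role of the arm and the force sensor.* With a regular three-joint arm and nominal force feedforward, the impedance law of [3] is strictly passive for any positive definite stiffness and damping. Theorem 3 shows that local scalable grasping needs neither the arm nor the sensor. Removing the arm, however, imposes the limit (17), however large the rotor torques are.

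*3) Scope.* Passivity here concerns the linearization, and the regions of attraction may depend on the object. Assumption 1 excludes pure integral action on the fingertip position. Theorem 2 relies on all AMs sharing one operating point. No claim is made for grips that transmit moments.

*4) Size of the test objects.* The general test object in Theorem 1 may be very small, so real vehicles could collide around it. Distant contacts are guaranteed in the real-vector case of Theorem 1 and in Theorem 2. The theorems do not exclude non-passive designs for a restricted range of object shapes.

## IV. Analytical Validation

Two examples, computed by hand in SI units, show that the results apply at ordinary scales. No simulation is reported.

### A. Cascaded position control

Take $m=1$, $\ell=0$ and $\sigma=0$, which models a ball joint at the CoM. A PD position loop around a critically damped attitude loop gives the horizontal dynamic stiffness
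$$\mathcal K_h(s)=s^2+\frac{100(3s+4)}{(s+10)^2}.$$
Use PD control for altitude and yaw.

First model the object as a point mass, as in the convergence analysis of [3]. The horizontal characteristic polynomial is
$$s^4+20s^3+100s^2+300\alpha s+400\alpha,\qquad \alpha=N/(N+M)\in(0,1].$$
The Hurwitz test reduces to $90000\,\alpha<440000$. This model therefore predicts stability for every mass and every team size.

Now let two vehicles carry a rod with $M=1$ and $a_1=Le_1$. Let $J_o$ be diagonal, and let both $h$ and the radius of gyration about $e_1$ equal $0.0245$. With $g=9.8$, the sway-roll block of (6) gives
$$\big(\mathcal K_h(s)+s^2/2\big)(s^2+200)-s^4/4=0,$$
or equivalently
$$s^6+20s^5+340s^4+5040s^3+24320s^2+48000s+64000=0.$$
The first column of the Routh array begins $1,\ 20,\ 88,\ 640/11,\ -28680$. Hence this statically stable grasp is exponentially unstable. By Theorem 3, no retuning can make this vehicle scalable.

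### B. Stiffness of an armless vehicle

For $m=1$, $J=0.01$, $\ell=0.3$ and $T=15$, the limit is $k^\star=45\ \mathrm{N/m}$. The law (11) with $k=30$ has damping $d_k=15/\sqrt{50}\approx2.1\ \mathrm{N\,s/m}$ and stabilizes every admissible grasp. At this thrust, no choice of $\ell\ge0$ allows more than $75\ \mathrm{N/m}$.

## V. Conclusion

For identical AMs sharing a rigid load equally through point contacts, passivity of the linearized fingertip is exactly the condition for scalability (Theorem 1). When the AMs squeeze, four is the smallest team size whose grasps certify all others (Theorem 2). For the armless vehicle considered here, and without direct force feedthrough, the converse gives an exact stiffness limit, which a static force-sensorless controller approaches (Theorem 3). The corresponding characterization for grips that transmit moments is left open.
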